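\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sdf}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Reaching the Support with an Approximate Signed Distance Function:\\ the Worst-Case Query Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exact Signed Distance Function (SDF) of a set is also a generator: from almost any exterior point, one gradient step lands on the set. The one-class method OCSDF of B\'ethune et al.\ applies this principle to a learned 1-Lipschitz score in order to draw negative samples and images. We determine how far the principle extends when the score is inexact and is accessed through queries. Let the support be a compact subset of $\R^d$ of doubling dimension at most $k\le d$, and let the score have relative error $\delta\le1/2$. We prove that the worst-case number of queries needed to halve the distance to the support is $\exp(\Theta(\delta^2d+\delta\sqrt{dk}))$, up to a factor $O(d)$. The lower bound covers randomized adaptive samplers with access to gradients. It holds for scores that are 1-Lipschitz, solve the Eikonal equation almost everywhere, and are exact near the support. The upper bound comes from a new sampler that uses values only. As a consequence, polynomially many queries suffice exactly when $\delta=O(\log d/\sqrt{d(k+\log d)})$. For arbitrary supports this threshold is $(\log d)/d$.
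\end{abstract}

\section{Introduction}

Let $\X\subset\R^d$ be the compact support of a distribution and let $D(x)=\min_{p\in\X}\|x-p\|$ be the Euclidean distance to it. The Signed Distance Function $\Sdf$ equals $-D$ outside $\X$, and the distance to $\partial\X$ inside. The method OCSDF~\cite{ocsdf} fits a 1-Lipschitz network $f$ to $\Sdf$ and uses it both to score points and to produce them. To produce a point, it draws $z$ uniformly in a known domain $B\supset\X$ and repeats $T$ times the Newton--Raphson update
\begin{equation}\label{eq:nr}
z\gets\Pi_B\Big(z-\frac{\eta}{T}\,\frac{f(z)+m}{\|\nabla f(z)\|^2}\,\nabla f(z)\Big).
\end{equation}
Here $m$ is a margin, $\eta\in[0,1]$ is a step size, and $\Pi_B$ is the projection on $B$. The update supplies the negative examples used in training, and it turns the trained classifier into an image generator.

Its justification is that $x-\Sdf(x)\nabla\Sdf(x)$ is a nearest point of $\partial\X$. The authors of~\cite{ocsdf} also apply it to imperfectly fitted networks. They observe that fewer than $16$ steps are enough in practice, argue that the procedure eases the curse of dimensionality, and expect further gains from architectures that better satisfy the Eikonal equation $\|\nabla f\|=1$. This leaves two questions. \textbf{How accurate must the score be} before it can lead a sampler to the support? And \textbf{how much could another sampler gain} over~\eqref{eq:nr}?

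We answer both questions in the worst case, for samplers that see the score through queries. If $\delta\le1/2$ is the relative error of the score and $k\le d$ bounds the doubling dimension of the support, the answer is governed by
\begin{equation}\label{eq:lambda}
\Lambda=\delta^2d+\delta\sqrt{dk}.
\end{equation}
The first term is the price of locating a single point, and it is familiar from convex optimization with erroneous oracles. The second is the price of non-convexity. When many parts of the support compete for being the nearest one, the distance fluctuates less, and a smaller error is enough to hide them all.

We make three contributions. \textbf{(1)} We show that every sampler needs $\Omega(e^{c\Lambda})-1$ queries to halve its distance to the support in the worst case, even with gradients and an exactly Eikonal score. \textbf{(2)} We give a sampler that succeeds with $O(d\,e^{C\Lambda})$ value queries, with no convexity or smoothness assumption on the support. \textbf{(3)} We locate Newton--Raphson on this scale. For 1-Lipschitz scores, one step after a Gaussian perturbation succeeds when $\delta\le c/\sqrt{dk}$, and no bounded number of queries tolerates a larger order of error. On the other hand, when $B$ is a ball, the update~\eqref{eq:nr} can succeed with probability at most $e^{-\delta d/4}$ even for a one-point support. Throughout, $c$ and $C$ denote positive universal constants.

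\section{Related Work}

\paragraph{Projecting with a learned distance.}
Following the gradient of a neural distance field is a standard way to extract a surface~\cite{chibane}, and 1-Lipschitz fields have been developed for such geometric queries~\cite{coiffier}. These works take place in dimension two or three. In high dimension, Permenter and Yuan~\cite{permenter} analyze diffusion samplers as approximate projections. They assume that the projection \emph{vector} has small relative error. We assume only that the \emph{scalar} distance does, and we measure the cost of passing from the scalar to the vector.

\paragraph{Optimization with erroneous oracles.}
The closest results concern approximately convex functions~\cite{belloni,singer,risteski}. Singer and Vondr\'ak~\cite{singer} proved exponential lower bounds, and Risteski and Li~\cite{risteski} identified the error that polynomial algorithms can tolerate, up to logarithmic factors. At constant target accuracy it is about $d^{-1/2}$. See~\cite{loginov} for recent bounds under smoothness assumptions. We borrow from this line of work the idea of answering typical queries with a function that is independent of the instance, and the term $\delta^2d$ of our lower bound is essentially theirs. However, $D$ is convex only when $\X$ is. For general supports we find the much smaller threshold $(\log d)/d$, and we determine the exponent at every intermediate dimension and error level. The recent lower bound of~\cite{diffusion} also hides a random codebook, in the different setting of diffusion score oracles.

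\paragraph{Search from approximate distances.}
Moran and Nesterova~\cite{moran} study the reconstruction of one hidden point from approximate distances. They characterize the error achievable with unboundedly many queries, and for multiplicative errors they use a grid whose size depends on the dimension. Our question is how the cost depends on that dimension, with a hidden set in place of a point. For lattices, approximation factors $1+O((\log d)/d)$ appear in the search-to-decision reductions of Stephens-Davidowitz~\cite{sd}, which rely on the lattice structure.

\paragraph{Selection among Gaussian candidates.}
Keeping the best of $q$ Gaussian proposals is the basic move of evolution strategies~\cite{beyer}. Such a selection has relative entropy at most $\ln q$, a fact used in the study of best-of-$n$ policies~\cite{beirami} and combined there with transport inequalities~\cite{mroueh}. Our analysis is also close in spirit to Eldan's result that tilts whose gradients have small Gaussian width resemble mixtures of translations~\cite{eldan}. The lower bound uses the superconcentration of maxima~\cite{chatterjee}, in an elementary form that we prove.

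\section{Method}

We first formulate the task, then give the lower bound and the sampler that matches it. All proofs are in Appendix~\ref{app}.

\subsection{Reaching the support formulated as a query problem}

\begin{definition}[Scores and supports]
A Borel function $f:\R^d\to\R$ is a \emph{$\delta$-accurate} score for a nonempty compact set $\X$ if $|f-\Sdf|\le\delta|\Sdf|$ everywhere. It is \emph{Eikonal} if it is 1-Lipschitz and $\|\nabla f\|=1$ almost everywhere. The set $\X$ has \emph{doubling dimension} at most $k$ if its intersection with any ball can be covered by $2^k$ balls of half the radius.
\end{definition}

A dataset of $N$ points has doubling dimension at most $\log_2N$, and every subset of $\R^d$ has doubling dimension $O(d)$. For $\delta<1$, a $\delta$-accurate score has the sign of $\Sdf$, so it is a perfect one-class classifier. If it is 1-Lipschitz, it also certifies at every point a fraction $1-\delta$ of the true robustness radius.

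\begin{definition}[Samplers]
A \emph{sampler} is a randomized algorithm that knows $d,k,\delta$, receives a point $x_0\notin\X$, queries $f$ adaptively, and outputs a point $z$. It \emph{succeeds} if $D(z)\le D(x_0)/2$. A \emph{value query} at $x$ returns $f(x)$. A \emph{local query} returns the germ of $f$ at $x$, which includes the value and all existing derivatives.
\end{definition}

Let $T^*(d,k,\delta)$ be the least number of queries with which some sampler succeeds with probability at least $2/3$, for every support of doubling dimension at most $k$, every $\delta$-accurate score and every $x_0$.

\begin{theorem}\label{thm:main}\textnormal{\textbf{Query cost of reaching the support.}}
Let $d\ge19$, $4\le k\le d$ and $0<\delta\le1/2$, and let $\Lambda$ be given by~\eqref{eq:lambda}. Then
\[
\tfrac29\,e^{\Lambda/240}-1\;\le\;T^*(d,k,\delta)\;\le\;C\,d\,e^{C\Lambda}.
\]
Both bounds hold for value queries and for local queries, whether or not the scores are required to be Eikonal. With $k=d$, they also hold for the class of all nonempty compact supports.
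\end{theorem}

Thus backpropagation, the Lipschitz constraint and the Eikonal equation do not change the order of the exponent.

\subsection{Hiding the support behind a radial score}

\begin{theorem}\label{thm:lower}\textnormal{\textbf{Lower bound for Eikonal scores.}}
Let $d,k,\delta$ be as in Theorem~\ref{thm:main}, and let $x_0=0$. For every sampler that makes at most $T$ local queries, there are a set $\X$ of at most $2^k$ points of the unit sphere and an Eikonal score $f$ such that
\[
|f-\Sdf|\le\delta\min(|\Sdf|,1)\ \text{ on }\R^d,\qquad f=\Sdf\ \text{ on }\{D\le1/2\},
\]
and the output $z$ satisfies
\[
\Prob\big(D(z)<\sqrt3/2\big)\le3(T+1)\,e^{-\Lambda/240}.
\]
\end{theorem}

The support is made of random points. Their largest correlation with a fixed direction is of order $\sqrt{k/d}$, but it fluctuates only at scale $1/\sqrt{dk}$. So at any fixed query, $D$ is very likely to be within $\delta$ of a known radial function. We let the score be radial at all such points.

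The theorem applies to~\eqref{eq:nr} for any fixed domain $B$ and any step sizes, and also to variants with restarts, momentum or Langevin noise. The level sets near $\X$ that these procedures aim at are exact. The difficulty lies entirely in reaching them.

\subsection{Finding the support by averaging selected walks}

The sampler uses the distance estimate $g=\max(-f,0)$. Write $R=D(x_0)$. Our only assumption on $g$ is
\begin{equation}\label{eq:hyp}
|g(x)-D(x)|\le\delta\,(R+\|x-x_0\|)\qquad\text{for all }x\in\R^d.
\end{equation}
This holds for a $\delta$-accurate score, and also for a score with uniform error $|f-\Sdf|\le\delta R$. The support enters through a bound $w\in[1,2\sqrt d]$ on its local Gaussian width:
\begin{equation}\label{eq:width}
\E\,W(G)\le w,\qquad W(G)=\frac1R\max_{p\in\X,\ \|p-x_0\|\le2R}\ip{G}{p-x_0}_+,\qquad G\sim\mathcal N(0,I_d).
\end{equation}
The choice $w=2\sqrt d$ is always valid. In doubling dimension $k$, one can take $w=O(\sqrt k)$.

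Let $a_q$ be the expected maximum of $q$ independent standard normal variables. It is classical that $a_q/\sqrt{2\ln q}\to1$. For a target precision $\varepsilon\in(0,1]$, put $\gamma=\varepsilon^2/800$ and fix $q_\gamma\ge2$ such that $a_q\ge(1-\gamma)\sqrt{2\ln q}$ for all $q\ge q_\gamma$. Let $q\ge q_\gamma$ be the least integer for which $a=\sqrt{2\ln q}$ satisfies the first condition below, and define $n$ and $M$ by the other two:
\begin{equation}\label{eq:params}
a^2\ge\frac{48^2}{\gamma^3}\big(\delta^2d+\delta w\sqrt d\big),\qquad
n=\Big\lceil\frac{w^2}{\gamma^2a^2}\Big\rceil,\qquad
M=\Big\lceil\frac{1+d/n}{\gamma}\Big\rceil .
\end{equation}

\begin{algorithm}
\caption{Averaged Selected Walks}\label{alg:walk}
\textbf{Input}: value oracle $g$, starting point $x_0$\\
\textbf{Parameters}: $\varepsilon,\delta,w$, which determine $\gamma,q,a,n,M$
\begin{algorithmic}[1]
\STATE Set $\hat R\gets g(x_0)$ and $\sigma\gets\hat R\delta/(\gamma a)$.
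\STATE Define a \emph{step} from $x$: draw $q$ independent candidates $y\sim\mathcal N(x,\sigma^2I_d)$, and move to the one that minimizes $g(y)^2-\|y-x_0\|^2$.
\STATE Take $n$ steps from $x_0$, and call the endpoint $x_n$.
\FOR{$i=1$ to $M$}
\STATE Take $n$ fresh steps from $x_n$, and call the endpoint $x_{2n}^{(i)}$.
\ENDFOR
\STATE \textbf{return} $z=x_0+\dfrac{\hat R}{\sigma na}\cdot\dfrac1M\displaystyle\sum_{i=1}^M\big(x_{2n}^{(i)}-x_n\big)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}\textnormal{\textbf{Approximate projection from values.}}
Let $\varepsilon\in(0,1]$ and $0<\delta\le10^{-4}\varepsilon^2$. Let $\X$ be nonempty and compact, let $x_0\notin\X$, and let $g$ be Borel. Assume~\eqref{eq:hyp} and~\eqref{eq:width}. Then Algorithm~\ref{alg:walk} makes at most
\[
C_\varepsilon\,d\,\exp\big(C_\varepsilon(\delta^2d+\delta w\sqrt d)\big)
\]
value queries, where $C_\varepsilon$ depends only on $\varepsilon$, and its output satisfies
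\[
\E\,D(z)^2\le\varepsilon^2R^2,\qquad \E\,(\|z-x_0\|-R)_+^2\le\varepsilon^2R^2 .
\]
\end{theorem}

The second inequality says that $z$ is hardly farther from $x_0$ than the true projection is.

\begin{remark}
The walk need not come close to $\X$. It serves to select a direction. Each step increases the convex function $\frac12(\|x-x_0\|^2-D(x)^2)$ by about $\sigma aR$ or more on average. On the other hand, choosing among $q$ candidates displaces a Gaussian step by at most $\sigma a$ in quadratic mean. Once $a\sqrt n\gg w$, these two facts are compatible only if the displacements in both halves of the walk point towards the same element of $\X$. The first half therefore fixes that element, and averaging over second halves removes the Gaussian noise.
\end{remark}

\section{Properties}

\subsection{Accuracy needed for polynomial cost}

\begin{corollary}\label{cor:threshold}
Let $k=k(d)\in[4,d]$ and $\delta=\delta(d)\in(0,1/2]$. Then $T^*(d,k,\delta)\le d^{O(1)}$ if and only if
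\[
\delta=O\Big(\frac{\log d}{\sqrt{d\,(k+\log d)}}\Big).
\]
\end{corollary}

The threshold is $\sqrt{(\log d)/d}$ for datasets of polynomial size and $(\log d)/d$ for arbitrary supports. In both cases it tends to zero. Hence in high dimension a classifier can be perfect, with certificates tight up to a factor $1-o(1)$, and still be useless as a black-box generator.

Below the threshold the sampler can be iterated. For a $\delta$-accurate score with $\delta\le10^{-4}/16$, run Algorithm~\ref{alg:walk} with $\varepsilon=1/4$, and replace $x_0$ by $z$ whenever $g(z)\le0.6\,g(x_0)$. Every successful run passes this test. After $O(\log(R/r))$ runs in expectation, the current point is within any prescribed distance $r\le R/2$ of $\X$. If $\X$ is a finite training set, values of the score thus reveal a training point to any precision.

Theorems~\ref{thm:lower} and~\ref{thm:upper} also cover a uniform error $|f-\Sdf|\le\xi$, by rescaling and taking $\delta=\xi/R$. In that model, halving a given distance $R$ has polynomial worst-case cost exactly when $R=\Omega\big(\xi\sqrt{d(k+\log d)}/\log d\big)$.

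\subsection{When Newton--Raphson is enough}

\begin{proposition}[One step after a perturbation]\label{prop:one}
Assume~\eqref{eq:hyp} and~\eqref{eq:width}. Suppose that $g$ is 1-Lipschitz and that $\tau=\delta w\sqrt d$ lies in $(0,1/144]$. Let $x=x_0+g(x_0)\sqrt{\tau/d}\,G$ with $G\sim\mathcal N(0,I_d)$, and let $z=x-g(x)\nabla g(x)$. Then $\E\,D(z)\le6\,\tau^{1/4}R$.
\end{proposition}

For an Eikonal score with $f(x)<0$, this is a full step of~\eqref{eq:nr} with zero margin and no projection. So two local queries succeed with probability $2/3$ when $\delta\le c/\sqrt{dk}$. Conversely, Theorem~\ref{thm:lower} shows that $T$ queries can succeed on the whole class only if $\delta\le240\ln(\frac92(T+1))/\sqrt{dk}$. A fixed budget, such as the $16$ steps of OCSDF, therefore tolerates errors of order $1/\sqrt{dk}$ and no more.

For larger errors, adding steps to~\eqref{eq:nr} need not help.

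\begin{proposition}[Failure on a single point]\label{prop:fail}
Let $B$ be the unit ball, $\X=\{0\}$, $0<\delta\le1/2$ and $0\le m\le1/2$. There is a $\delta$-accurate Eikonal score such that, for every $T$ and $\eta$, the iteration~\eqref{eq:nr} started uniformly in $B$ ends with $D(z)>7/8$ with probability at least $1-e^{-\delta d/4}$.
\end{proposition}

At $\delta=d^{-1/2}$, this iteration can need $e^{\sqrt d/4}$ restarts in expectation, whereas $O(d)$ queries suffice for every support of bounded doubling dimension.

\subsection{Limitations}

The lower bound concerns worst-case scores accessed through queries. It does not cover samplers that read the weights or the training set, and it does not assert that training produces such scores. It is therefore consistent with the experiments of~\cite{ocsdf}. The upper bound finds a point near the support and makes no claim about reproducing the data distribution. Our constants are far too large for practical use, and we report no experiments. Finally, the exponents in Theorem~\ref{thm:main} match only up to a constant factor, and the factor $d$ between the bounds matters when $\Lambda=o(\log d)$.

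\section{Conclusion and future work}

An approximate SDF with relative error $\delta\le1/2$ leads to a support of doubling dimension $k\le d$ at a worst-case query cost of $\exp(\Theta(\delta^2d+\delta\sqrt{dk}))$, up to a factor $O(d)$. Replacing Newton--Raphson by another sampler can bring a superpolynomial gain, but neither a new sampler nor an exactly Eikonal score can improve the order of this exponent. It remains to find its leading constant, and to decide whether a comparable barrier holds for small networks whose weights are public.

\appendix

\section{Proofs and comments}\label{app}

\subsection{Lower bound (Theorem~\ref{thm:lower})}

Put $b=\delta/2$ and $\alpha=b/4=\delta/8$.

\begin{lemma}\label{lem:max}
There are an integer $1\le N\le2^k$ and a number $t\in[0,1/4]$ with the following property. Let $p_1,\dots,p_N$ be independent and uniform on the unit sphere, and let $h(u)=\max_i\ip{u}{p_i}$. Then for every fixed unit vector $u$,
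\[
\Prob\big(|h(u)-t|>\alpha\big)\le3e^{-\Lambda/240}.
\]
\end{lemma}

\begin{proof}
Let $\nu=d-3$, so that $\nu\ge16$ and $\nu\ge4d/5$. The variable $\ip{u}{p_1}$ has density $c_d(1-v^2)^{\nu/2}$ on $[-1,1]$. Write $F(s)=\Prob(\ip{u}{p_1}>s)$. For $0\le s\le v<1-\alpha$ we have
\[
\frac{1-(v+\alpha)^2}{1-v^2}\le1-2v\alpha-\alpha^2\le e^{-2s\alpha-\alpha^2}.
\]
Integrating over $v\ge s$ gives
\begin{equation}\label{eq:ratio}
F(s+\alpha)\le F(s)\,e^{-\nu(s\alpha+\alpha^2/2)}\qquad(s\ge0).
\end{equation}

\emph{Case $\delta>2\sqrt{k/d}$.} Here $\Lambda\le\frac32\delta^2d$. Take $N=1$ and $t=0$. By~\eqref{eq:ratio}, the probability in question is
\[
2F(\alpha)\le e^{-\nu\alpha^2/2}\le e^{-\delta^2d/160}\le e^{-\Lambda/240}.
\]

\emph{Case $\delta\le2\sqrt{k/d}$.} Here $\Lambda\le3\delta\sqrt{dk}$. Take $t=\frac14\sqrt{k/d}\ge\alpha$ and $N=\lceil1/F(t)\rceil$, so that $1\le NF(t)\le3/2$. Let
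\[
\beta=\nu t\alpha/2\ge\delta\sqrt{dk}/80\ge\Lambda/240 .
\]
A union bound and~\eqref{eq:ratio} at $s=t$ give $\Prob(h(u)>t+\alpha)\le\frac32e^{-2\beta}$. At $s=t-\alpha$ we have $s\alpha+\alpha^2/2\ge t\alpha/2$, so~\eqref{eq:ratio} gives $F(t-\alpha)\ge e^\beta F(t)$. Hence
\[
\Prob(h(u)<t-\alpha)\le e^{-NF(t-\alpha)}\le\exp(-e^\beta)\le e^{-\beta}.
\]
The two tails add up to at most $3e^{-\Lambda/240}$.

It remains to bound $N$. Since $1-v^2\le e^{-v^2}$, the normalizing constant satisfies $c_d\ge\sqrt{\nu/(2\pi)}$. On the interval $[t,t+\nu^{-1/2}]\subset[0,1/2]$ we have $1-v^2\ge e^{-4v^2/3}$ and $v^2\le2t^2+2/\nu$. Integrating over this interval,
\[
F(t)\ge(2\pi)^{-1/2}e^{-\frac43(\nu t^2+1)}\ge\tfrac1{10}\,e^{-k/12}.
\]
Thus $N\le10e^{k/12}+1\le2^k$, because $k\ge4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\X=\{p_1,\dots,p_N\}$ be the random set of Lemma~\ref{lem:max}. It is finite, so $\Sdf=-D$.

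\emph{The score.} The function $\rho(r)=\sqrt{(r-t)^2+1-t^2}$ is 1-Lipschitz on $[0,\infty)$. Choose a continuous piecewise affine function $\zeta$ with slopes $\pm1$ such that
\begin{equation}\label{eq:zeta}
\rho-\tfrac58b\le\zeta\le\rho-\tfrac38b .
\end{equation}
To obtain it, interpolate $\rho-b/2$ on a grid of step $b/8$, with one rising and one falling piece in each cell. The interpolation error is at most $b/8$. Note that $\zeta$ does not depend on $\X$. Define
\[
\ell(s)=\max\big(s-b,\min(s,1-s)\big),\qquad
g(x)=\min\Big(D(x),\ \max\big(\ell(D(x)),\ \zeta(\|x\|)\big)\Big),\qquad f=-g .
\]
The function $\ell$ satisfies $s-b\le\ell(s)\le s$. It equals $s$ for $s\le1/2$, and $s-b$ for $s\ge(1+b)/2$. Since $\ell\circ D\le g\le D$, we get $g=D$ on $\{D\le1/2\}$ and $0\le D-g\le\delta\min(D,1)$ everywhere.

The function $g$ is obtained by minima and maxima from $D$, $D-b$, $1-D$ and $\zeta(\|\cdot\|)$, each of which is Eikonal. Two Lipschitz functions have equal gradients almost everywhere on the set where they agree. Hence $f$ is Eikonal.

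\emph{Typical points.} Call $x$ \emph{typical} if $x=0$, or if $x=ru$ with $r>0$, $\|u\|=1$ and $|h(u)-t|\le\alpha$. In the second case,
\[
D(x)^2=1+r^2-2rh(u),\qquad\rho(r)^2=1+r^2-2rt .
\]
Both $h(u)$ and $t$ are at most $1/2$, so both squares are at least $1-r+r^2\ge\frac34\max(1,r^2)$. It follows that
\begin{equation}\label{eq:typical}
D(x)\ge\frac{\sqrt3}{2},\qquad
|D(x)-\rho(r)|=\frac{2r\,|h(u)-t|}{D(x)+\rho(r)}\le\frac{2\alpha}{\sqrt3}=\frac{b}{2\sqrt3}<\frac38b .
\end{equation}
At $x=0$ we have $D(0)=\rho(0)=1$, so the same bounds hold. Since $\sqrt3/2>(1+b)/2$, inequalities~\eqref{eq:zeta} and~\eqref{eq:typical} give
\begin{equation}\label{eq:mask}
\ell(D(x))=D(x)-b<\zeta(\|x\|)<D(x)
\end{equation}
at every typical point. By continuity, $f$ agrees with $f_0=-\zeta(\|\cdot\|)$ on a neighborhood of each typical point.

\emph{Adaptive queries.} Fix the random seed of the sampler and run it on $f_0$, stopping it after $T$ queries. Its queries and its output form a list of at most $T+1$ points that does not depend on $\X$. By Lemma~\ref{lem:max}, they are all typical except with probability $3(T+1)e^{-\Lambda/240}$. When they are all typical, induction on the queries shows that the run on $f$ is identical to the run on $f_0$. Its output then satisfies $D(z)\ge\sqrt3/2$ by~\eqref{eq:typical}. Averaging over the seed, and exchanging the two expectations, gives a fixed set $\X$ for which the stated bound holds.
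\end{proof}

\begin{remark}
The networks of~\cite{ocsdf} with GroupSort activations are piecewise affine, and the hard score can be made so when the queries lie in a fixed bounded set $B$. In the definition of $g$, replace each Euclidean norm by $\max_{v\in V}\ip{v}{\cdot}$, where $V$ is a finite net of the unit sphere. Both inequalities in~\eqref{eq:mask} have slack at least $b/12$, so they persist on $B$ when the net is fine enough. The resulting score is piecewise affine, Eikonal and $2\delta$-accurate, and the same probability bound holds.
\end{remark}

\subsection{Analysis of the sampler (Theorem~\ref{thm:upper})}\label{app:upper}

The algorithm commutes with translations and dilations, so we assume $x_0=0$ and $R=1$. Then $\|p\|\ge1$ for all $p\in\X$, and $|\hat R-1|\le\delta\le1/2$. Let $p(x)$ be a Borel choice of a nearest point of $\X$, and set
\[
\varphi(x)=\frac{\|x\|^2-D(x)^2}{2}=\max_{p\in\X}\Big(\ip{x}{p}-\frac{\|p\|^2}{2}\Big),
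\qquad\psi(x)=\frac{\|x\|^2-g(x)^2}{2}.
\]
The function $\varphi$ is convex, the maximum is attained at $p(x)$, and $p(x)$ is a subgradient of $\varphi$ at $x$. Each step of the algorithm maximizes $\psi$ among its candidates. From~\eqref{eq:hyp} and $D(x)\le1+\|x\|$ we get
\begin{equation}\label{eq:err}
|\psi(x)-\varphi(x)|\le\tfrac32\delta(1+\|x\|)^2\le3\delta(1+\|x\|^2).
\end{equation}
For a random vector $Z$ we write $\|Z\|_{L^2}=(\E\|Z\|^2)^{1/2}$.

\begin{lemma}\label{lem:coupling}
Let $u$ be selected by any measurable rule among $q$ independent standard Gaussian vectors. Then $u$ can be coupled with a standard Gaussian vector $G$ so that $\E\|u-G\|^2\le2\ln q$.
\end{lemma}

\begin{proof}
By a union bound, the law of $u$ has density at most $q$ with respect to $\mathcal N(0,I_d)$. Its relative entropy is therefore at most $\ln q$. Talagrand's inequality~\cite{talagrand} states that $W_2(\pi,\mathcal N(0,I_d))^2\le2\,\mathrm{KL}(\pi\,\|\,\mathcal N(0,I_d))$ for every probability measure $\pi$, where $W_2$ is the quadratic Wasserstein distance. An optimal coupling has the required property.
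\end{proof}

\begin{lemma}\label{lem:width}
If $0<\lambda\le1/(8\sqrt d)$ and $G\sim\mathcal N(0,I_d)$, then
\[
\E\max_{p\in\X}\Big(\lambda\ip{G}{p}-\frac{\|p\|^2-1}{4}\Big)\le2\lambda w .
\]
\end{lemma}

\begin{proof}
For $\|p\|\le2$ the expression is at most $\lambda W(G)$. For $\|p\|=s>2$ it is at most $\lambda\|G\|s-3s^2/16$. Put $Y=\|G\|^2$. The last quantity never exceeds $\frac43\lambda^2Y$, and it is positive only if $\lambda\|G\|>3/8$, which forces $Y>9d$. On that event $Y\le\frac{9}{64d}(Y-d)^2$. Since $\E(Y-d)^2=2d$, the expected maximum is at most $\lambda w+\frac38\lambda^2\le2\lambda w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: parameters.} Put $\lambda=\sigma\sqrt{2n}$ and $L=\sigma na=\hat R\delta n/\gamma$. We use $a\ge1$, $\delta\le\gamma/12$, $w\le2\sqrt d$, $\hat R\in[1/2,3/2]$ and~\eqref{eq:params}. They give
\begin{equation}\label{eq:small}
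\lambda\sqrt d\le3\Big(\frac{\delta w\sqrt d}{\gamma^2a^2}+\frac{\delta\sqrt d}{\gamma a}\Big)\le\frac18,
\qquad
L\le\frac32\Big(\frac{\delta w^2}{\gamma^3a^2}+\frac\delta\gamma\Big)\le\frac14,
\end{equation}
and also
\begin{equation}\label{eq:losses}
n\delta\le2\gamma L,\qquad\lambda w=\frac{\sqrt2\,w}{a\sqrt n}\,L\le\sqrt2\,\gamma L .
\end{equation}

\emph{Step 2: coupling.} Consider the first $n$ steps followed by one continuation, and write $x_j=x_{j-1}+\sigma u_j$ for $1\le j\le2n$. Given the past, couple $u_j$ with a standard Gaussian vector $G_j$ by Lemma~\ref{lem:coupling}, using fresh auxiliary randomness. Optimal couplings can be chosen measurably in $x_{j-1}$ \cite[Corollary~5.22]{villani}. Let $\mathcal F_j$ be generated by $(u_i,G_i)_{i\le j}$, and let $\Delta_j=u_j-G_j$. Then $G_j$ is independent of $\mathcal F_{j-1}$, and $\E[\|\Delta_j\|^2\mid\mathcal F_{j-1}]\le a^2$. Define
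\[
G=\frac1{\sqrt{2n}}\sum_{j=1}^{2n}G_j,\qquad
V=\frac1{na}\sum_{j=1}^{n}\Delta_j,\qquad
V'=\frac1{na}\sum_{j=n+1}^{2n}\Delta_j .
\]
The vector $G$ is standard Gaussian, both $\|V\|_{L^2}$ and $\|V'\|_{L^2}$ are at most $1$, and
\begin{equation}\label{eq:decomp}
x_{2n}=\lambda G+L(V+V').
\end{equation}
For every $j\le2n$, the same decomposition and~\eqref{eq:small} give
\begin{equation}\label{eq:moment}
\|x_j\|_{L^2}\le\sigma\sqrt{jd}+\sigma ja\le\lambda\sqrt d+2L\le1 .
\end{equation}
This bound holds whatever selection rule is used at each step.

\emph{Step 3: the potential increases.} At step $j$, let $\tilde x_j$ be the candidate with the largest inner product with $p(x_{j-1})$. The subgradient inequality and $\|p(x_{j-1})\|\ge1$ give
\[
\E\varphi(\tilde x_j)\ge\E\varphi(x_{j-1})+\sigma a_q\ge\E\varphi(x_{j-1})+(1-\gamma)\sigma a .
\]
The algorithm ensures $\psi(x_j)\ge\psi(\tilde x_j)$. Inequality~\eqref{eq:moment} applies to both $x_j$ and $\tilde x_j$, so by~\eqref{eq:err} the mean of $|\psi-\varphi|$ at either point is at most $6\delta$. Hence $\E\varphi(x_j)\ge\E\varphi(\tilde x_j)-12\delta$. Summing over $j$ and using~\eqref{eq:losses},
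\begin{equation}\label{eq:gain}
\E\varphi(x_{2n})-\varphi(0)\ge2(1-\gamma)L-24n\delta\ge2L-50\gamma L .
\end{equation}

\emph{Step 4: both halves point to the same element of $\X$.} Let $p=p(x_{2n})$. As $\varphi(0)=-1/2$, identity~\eqref{eq:decomp} gives
\[
\varphi(x_{2n})-\varphi(0)=\lambda\ip{G}{p}+L\ip{V+V'}{p}-\frac{\|p\|^2-1}{2}.
\]
By polarization,
\[
\ip{V+V'}{p}=\frac{\|V\|^2+\|V'\|^2}{2}+1+(\|p\|^2-1)-\frac{\|V-p\|^2+\|V'-p\|^2}{2}.
\]
Put $\Xi=\E\|V-p\|^2+\E\|V'-p\|^2$. Since $L\le1/4$ and $\|p\|\ge1$,
\[
\E\varphi(x_{2n})-\varphi(0)\le\E\Big(\lambda\ip{G}{p}-\frac{\|p\|^2-1}{4}\Big)+2L-\frac L2\,\Xi .
\]
By Lemma~\ref{lem:width} and~\eqref{eq:losses}, the first term on the right is at most $2\lambda w\le3\gamma L$. No independence between $G$ and $p$ is needed, since the lemma bounds a maximum over $\X$. Comparing with~\eqref{eq:gain}, we obtain $\Xi\le106\gamma$.

\emph{Step 5: averaging.} Let
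\[
\mu=\frac1L\,\E[x_{2n}-x_n\mid\mathcal F_n]=\E[V'\mid\mathcal F_n].
\]
This vector is a function of $x_n$ alone, and $\|\mu\|\le1$ almost surely. Since $V$ is $\mathcal F_n$-measurable, Jensen's inequality gives $\|\mu-V\|_{L^2}\le\|V'-V\|_{L^2}$. Therefore
\[
\|D(\mu)\|_{L^2}\le\|\mu-p\|_{L^2}\le\|V'-p\|_{L^2}+2\|V-p\|_{L^2}\le\sqrt{5\,\Xi}\le24\sqrt\gamma .
\]
The output is $z=\hat R\hat\mu$, where $\hat\mu$ is the mean of $M$ copies of $(x_{2n}-x_n)/L$ that are independent given $x_n$. As in~\eqref{eq:moment}, $\|x_{2n}-x_n\|_{L^2}\le\sigma\sqrt{nd}+L$. Hence
\[
\E\|\hat\mu-\mu\|^2\le\frac1M\Big(\frac1a\sqrt{\frac dn}+1\Big)^2\le2\gamma,
\qquad
\|z-\mu\|_{L^2}\le\delta+\tfrac32\sqrt{2\gamma}\le3\sqrt\gamma .
\]
It follows that $\|D(z)\|_{L^2}\le27\sqrt\gamma\le\varepsilon$. The second claim follows from $(\|z\|-1)_+\le\|z-\mu\|$.

\emph{Step 6: cost.} The algorithm makes $1+(M+1)nq$ queries. We have $n\le4d/\gamma^2+1$ and $(M+1)n\le(n+d)/\gamma+2n\le C_\varepsilon d$. By minimality of $q$, $\ln q\le C_\varepsilon(1+\delta^2d+\delta w\sqrt d)$.
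\end{proof}

\subsection{Query cost and threshold (Theorem~\ref{thm:main} and Corollary~\ref{cor:threshold})}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In Theorem~\ref{thm:lower} we have $D(x_0)=1$. Success with probability $2/3$ thus requires $3(T+1)e^{-\Lambda/240}\ge2/3$. This is the lower bound for local queries and Eikonal scores, and it implies the other variants.

For the upper bound it is enough to treat value queries and general scores. We first bound the width. Dudley's inequality~\cite{dudley} states that a bounded set $A\subset\R^d$ with covering numbers $\mathcal N(A,s)$ satisfies
\[
\E\sup_{v\in A}\ip{G}{v}\le C\int_0^\infty\sqrt{\ln\mathcal N(A,s)}\,ds .
\]
Take $A=\{0\}\cup\{(p-x_0)/R:\ p\in\X,\ \|p-x_0\|\le2R\}$. It lies in the ball of radius $2$, and the doubling property gives $\mathcal N(A,2^{1-j})\le2^{jk}+1$ for $j\ge1$. So~\eqref{eq:width} holds with $w=\min(C\sqrt k,2\sqrt d)$, for some $C\ge1$. For an arbitrary compact set it holds with $w=2\sqrt d$.

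Let $\delta_0=10^{-4}/16$. If $\delta\le\delta_0$, apply Theorem~\ref{thm:upper} with $\varepsilon=1/4$. Markov's inequality gives $\Prob(D(z)>R/2)\le1/4$, and the cost is at most $Cde^{C\Lambda}$.

If $\delta_0<\delta\le1/2$, we use exhaustive search. With $\hat R=g(x_0)$ we have $\frac23\hat R\le R\le2\hat R$. Query a $(\hat R/9)$-net of the ball of radius $2\hat R$ around $x_0$, which can be taken of size at most $37^d$, and return the point that minimizes $g$. Some point of the net has $D\le R/6$, hence $g\le R/4$. The returned point therefore has $D\le2g\le R/2$. Since $\Lambda\ge\delta_0^2d$, the cost is at most $Ce^{C\Lambda}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
By Theorem~\ref{thm:main}, $T^*\le d^{O(1)}$ if and only if $\Lambda=O(\log d)$. This means that both $\delta=O(\sqrt{(\log d)/d})$ and $\delta=O((\log d)/\sqrt{dk})$, which is the stated condition.
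\end{proof}

\subsection{Newton--Raphson (Propositions~\ref{prop:one} and~\ref{prop:fail})}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Keep the normalization of Appendix~\ref{app:upper}. Write $x=sG$ and $r=s\sqrt d=g(0)\sqrt\tau$. Then $\frac12\sqrt\tau\le r\le\frac32\sqrt\tau\le\frac18$. Let $p=p(x)$, $e=D-g$ and $\kappa(x)=1+\|x\|$. The function $e$ is 2-Lipschitz, and $|e|\le\delta\kappa$.

Almost everywhere we have $\nabla\varphi=p$ and $D\nabla D=x-p$. Almost everywhere outside $\X$, $\|\nabla D\|=1\ge\|\nabla g\|$, so $\|\nabla e\|^2\le2\ip{\nabla e}{\nabla D}$. Multiplying by $D$, which vanishes on $\X$, and taking expectations gives
\begin{equation}\label{eq:energy}
\E\big[D\|\nabla e\|^2\big]\le2\,\E\ip{\nabla e}{x-p}\le4r-2\,\E\ip{\nabla e}{p}.
\end{equation}

Since $\varphi$ is convex, its distributional Laplacian is nonnegative. Test it against the product of a nonnegative Lipschitz function $v$ with the density of $x$. This is legitimate because $v$ and $\nabla\varphi$ grow at most linearly, and it yields $\E\ip{\nabla v}{p}\le s^{-1}\E[v\ip{G}{p}]$. With $v=\delta\kappa-e\in[0,2\delta\kappa]$, we obtain
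\begin{equation}\label{eq:parts}
-\E\ip{\nabla e}{p}\le\frac{2\delta}{s}\,\E\big[\kappa\ip{G}{p}_+\big]+\delta\,\E\|p\| .
\end{equation}

We have $\|p\|\le\|x\|+D(x)\le1+2\|x\|$, so $\E\|p\|\le2$. If $\|x\|\le1/2$, then $\kappa\ip{G}{p}_+\le\frac32W(G)$. Otherwise $Y=\|G\|^2>16d$, and
\[
\kappa\ip{G}{p}_+\le12s^2Y^{3/2}\le12s^2\,\frac{64}{225\sqrt d}\,(Y-d)^2 .
\]
The last expression has mean less than $1/2$, because $s^2\le1/(64d)$. Hence $\E[\kappa\ip{G}{p}_+]\le2w$. Now~\eqref{eq:energy}, \eqref{eq:parts} and $\delta\le\tau$ give
\[
\E\big[D\|\nabla e\|^2\big]\le4r+\frac{8\tau}{r}+4\delta\le23\sqrt\tau .
\]
Finally, $z-p=D\nabla e+e\nabla g$, and $\E D\le\E\kappa\le9/8$. By the Cauchy--Schwarz inequality,
\[
\E\,D(z)\le\E\|z-p\|\le\Big(\tfrac98\cdot23\sqrt\tau\Big)^{1/2}+\tfrac98\delta\le6\,\tau^{1/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Let $f(x)=-\ell_1(\|x\|)$, where $\ell_1(s)=\max(s-\delta,\min(s,2-\delta/2-s))$. The slopes of $\ell_1$ are $\pm1$, so $f$ is Eikonal. The error $s-\ell_1(s)$ vanishes up to $s=1-\delta/4$, grows linearly to $\delta$ at $s=1+\delta/4$, and is constant afterwards. It is thus at most $\delta s$, and $f$ is $\delta$-accurate.

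On the shell $1-\delta/4<\|x\|\le1$ we have $\nabla f(x)=x/\|x\|$ and $f(x)+m<0$. There the update~\eqref{eq:nr} moves the point radially outwards, and the projection on $B$ keeps it in the shell. A uniform starting point misses the shell with probability $(1-\delta/4)^d\le e^{-\delta d/4}$, and every point of the shell has $D>7/8$.
\end{proof}

\end{document}
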